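\documentclass[journal,10pt]{IEEEtran}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}

\begin{document}

\title{Least-change algorithms for constrained optimal transport: the exact worst-case order of shortest augmenting paths}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study optimal transport with prior-imposed zeroes when $m$ sources of unit mass arrive one at a time and the plan must stay feasible. The least-change rule, also known as the shortest augmenting path algorithm, reallocates as little mass as possible at each arrival. Its total reallocation is known to be $O(m\log^2 m)$, and was conjectured in 2009 to be $O(m\log m)$. We disprove the conjecture and show that the worst case is $\Theta(m\log^2 m)$, for every deterministic way of breaking ties. The lower bound also holds for divisible mass, when the transport cost is regularized, with any positive weight, by the $\ell_1$ distance to the previous plan. The proof rests on an explicit zero pattern and an explicit dual potential. The result concerns these two algorithms, rather than all online algorithms.
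\end{abstract}

\section{Introduction: Optimal Transport (OT) with arrivals}

In many allocation problems, some sources may not be served by some targets. Corless, Quinn, Boufelja and Shorten \cite{corless} model this as OT with prior zeroes in the transport plan. They regularize the cost by the Kullback-Leibler (KL) divergence from an ideal plan, and they derive scaling algorithms for the resulting problem. Their application is the charging of electric vehicles (EVs), where a provider may refuse certain vehicles, and where the size of the problem varies with time.

A varying problem raises a question which a static one does not. When a new vehicle arrives, all the providers that accept it may be full. Room must then be made by moving other vehicles, which may displace yet others. Each such move revokes an earlier commitment. How much mass is moved in total?

Here the natural ideal plan is the plan already in force, and the natural divergence from it is the mass that is moved. For indivisible unit masses, minimizing this divergence is the {\em shortest augmenting path} (SAP) algorithm. Chaudhuri, Daskalakis, Kleinberg and Lin \cite{cdkl} conjectured that SAP makes $O(m\log m)$ reallocations over $m$ arrivals. Bernstein, Holm and Rotenberg \cite{bhr} proved the bound $O(m\log^2 m)$.

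In this paper, we show that the second logarithm is necessary. We construct zero patterns on which SAP makes $\Omega(m\log^2 m)$ reallocations. This refutes the conjecture and determines the worst case of the algorithm up to a constant factor. In our examples, every source has only polylogarithmically many admissible targets, and dividing the masses does not help the algorithm.

\section{Prior work on constrained OT and the SAP algorithm}

Static OT with prior zeroes is treated in \cite{corless}, and with further linear constraints in \cite{lcs}. The problem with arrivals and unit masses was introduced by Grove, Kao, Krishnan and Vitter \cite{gkkv}, and is now called online bipartite matching with replacements. They obtained matching bounds of order $m\log m$ when capacities are one and each source has at most two admissible targets. The bound $O(m\log m)$ for SAP is also known in expectation when the arrival order is random \cite{cdkl}, and when the admissible pairs form a tree \cite{trees}. For general patterns, we shall quote the following results of \cite[Theorems 1 and 3, Lemma 6]{bhr}: SAP makes $O(m\log^2m)$ reallocations, for any integer capacities, and it uses at most $4m\ln(m)/h$ augmenting paths of length greater than $h$.

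The closest lower bound is due to Baligacs, Bosek, Putra, Soko{\l}owski and Zych-Pawlewicz \cite{malicious}. They prove $\Omega(m\log^2m)$ in the {\em malicious} model, where an adversary may replace the current matching before each arrival. This rules out a better analysis that ignores how the matching arose. It does not decide the conjecture of \cite{cdkl}, in which the algorithm keeps the matching that it built. Our adversary controls only the arrivals.

Two of our ideas have earlier sources. Certifying shortest augmenting paths by distance labels is classical \cite{ek}, \cite{gt}. The geometric growth in our construction is suggested by the expansion argument in \cite{bhr}.

The rest of the paper proceeds as follows. Section~\ref{sec:problem} specifies the problem, and Section~\ref{sec:main} states the algorithms and results. The pattern is constructed in Section~\ref{sec:pattern}, and the results are proved in Section~\ref{sec:proof}. Section~\ref{sec:example} returns to EV charging.

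\section{The OT problem with prior zero-constraints and arrivals}
\label{sec:problem}

There are $n$ targets, and target $j$ has a positive integer capacity, $\tilde v_j$. Sources $i=1,\dots,m$, each of mass one, arrive in this order. Let $\mathcal Z$ be the set of forbidden pairs. We say that $j$ is {\em admissible} for $i$ if $(i,j)\notin\mathcal Z$. The admissible targets of a source, and its costs, $c_{ij}$, are revealed when it arrives.

After $l$ arrivals, the set $\mathcal V(l)$ of allowable plans consists of the non-negative matrices, $T=\{t_{ij}\}$, which vanish on $\mathcal Z$ and in the rows $i>l$, and which satisfy
\begin{equation}
\sum_{j}t_{ij}=1\quad(i\le l),\qquad \sum_i t_{ij}\le\tilde v_j\quad(j\le n).
\end{equation}
We consider only {\em feasible} instances, that is, those with $\mathcal V(m)$ non-empty. The mass reallocated in passing from $\tilde T$ to $T$ is
\begin{equation}
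R(T|\tilde T)\equiv\sum_{i,j}\max\{\tilde t_{ij}-t_{ij},0\}.
\end{equation}
The {\em total reallocation} of a sequence $T(l)\in\mathcal V(l)$ is $\sum_{l=1}^mR(T(l)|T(l-1))$.

\begin{remark}
For $\tilde T\in\mathcal V(l-1)$ and $T\in\mathcal V(l)$, we have $\|T-\tilde T\|_1=2R(T|\tilde T)+1$. Regularizing by $R$ is therefore $\ell_1$ regularization towards the ideal plan $\tilde T$.
\end{remark}

\section{Main result: the cost of least change}
\label{sec:main}

We consider two algorithms. The first solves a regularized OT problem in which mass is divisible. The second is SAP.
\medskip

\noindent{\bf Algorithm 1.} Fix $\gamma_0>0$ and set $T(0)=0$. For $l=1,\dots,m$, let $T(l)$ minimize
\begin{equation}
\label{eq:obj}
\sum_{(i,j)\notin\mathcal Z}c_{ij}t_{ij}+\gamma_0R(T|T(l-1))
\end{equation}
over $T\in\mathcal V(l)$. \hfill$\square$
\medskip

\noindent{\bf Algorithm 2 (SAP).} Set $T(0)=0$. For $l=1,\dots,m$, let $T(l)$ minimize $R(T|T(l-1))$ over the $0/1$ matrices in $\mathcal V(l)$. \hfill$\square$
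\medskip

\begin{theorem}
\label{th:one}
Let $H=2^J$, where $J\ge1$ is an integer. There is a feasible instance with $m$ sources, where $\log m=\Theta(H)$, having costs in $\{0,1\}$, capacities at most $H^2$, and at most $H^2+1$ admissible targets per source, on which the following hold for every $\gamma_0>0$.
\begin{itemize}
\item[(a)] Each step of Algorithm 1 has a unique minimizer, and these minimizers form a run of Algorithm 2.
\item[(b)] The total reallocation is at least $mH^2/11$, which is $\Omega(m\log^2m)$.
\item[(c)] If $64H^4\le h\le H^48^{H+1}$, then at least $mH/(88h)$ arrivals each reallocate mass at least $h$.
\end{itemize}
\end{theorem}
\medskip

\begin{theorem}
\label{th:two}
There are constants $\kappa>0$ and $m_0$ with the following property. Fix any deterministic online rule for breaking ties in Algorithm 2. For every $m\ge m_0$, there is a feasible instance with $m$ sources and $m$ targets of capacity one on which the total reallocation is at least $\kappa m\log^2m$. Hence, by \cite{bhr}, the worst-case total reallocation of Algorithm 2 is $\Theta(m\log^2m)$.
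\end{theorem}
\medskip

\begin{remark}
The instances of Theorem~\ref{th:two} have perfect matchings, as is assumed in \cite{cdkl}. Theorem~\ref{th:one}(c) shows that the bound of \cite{bhr} on the number of long paths has the right order at $\Theta(\log m)$ dyadic lengths in a single run.
\end{remark}

\section{The zero pattern and its properties}
\label{sec:pattern}

We first specify the augmenting paths which the algorithms are to take. These are called {\em routes}, and their steps are called {\em moves}. We then assemble the moves into chains, and each chain becomes one source. The aim is to have about $H^2$ moves per source, without letting the other admissible targets of a source provide a shortcut.

One factor $H$ comes from using $H$ {\em scales} of route length. The other comes from moving a typical source in $H$ {\em stages} at each scale. Routes descend through {\em tiers} of targets, and each tier evolves much more slowly than the one above it.

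\subsection{Parameters}

For $0\le g\le J$ and scales $1\le k\le H$, put
\[
H_g=H/2^g,\qquad D_{gk}=H^38^k/2^g,\qquad h_{gk}=8H_gD_{gk}.
\]
The tiers are $g=0,\dots,J-1$. For these, $H_g\ge2$, $D_{gk}\ge H^2$, and
\begin{equation}
\label{eq:bands}
h_{g+1,k}=2H_gD_{gk},\qquad h_{gk'}\le H_gD_{gk}\quad(k'<k).
\end{equation}
Define time units by $S_0=D_{0H}$ and
\[
\Omega_g=4H\,64^{H_g}S_g,\quad W_g=512H^2\Omega_g,\quad S_{g+1}=4HW_g.
\]
Let $W=W_{J-1}$ and $L=4H^2W$. All these numbers are powers of two.

At scale $k$, tier $g$ is responsible for the integer {\em heights} $r$ with $h_{g+1,k}<r\le h_{gk}$. Such a height has a unique representation
\begin{equation}
\label{eq:digits}
h_{gk}-r=dD_{gk}+q,\qquad d=6s+3e+p,
\end{equation}
with $0\le q<D_{gk}$, $0\le s<H_g$, $e\in\{0,1\}$ and $p\in\{0,1,2\}$. We call $d$ its {\em window} and $s$ its {\em stage}. Its {\em step} and {\em offset} are the integers
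\begin{equation}
w=2^dS_g/D_{gk},\qquad o=(2^d-1)S_g+qw.
\end{equation}

Let $\lambda_{gk}:\mathbb R\to[0,h_{gk}]$ be the following continuous non-increasing function. It equals $h_{gk}$ on $(-\infty,0]$. For $d=0,\dots,6H_g-1$ in turn, it falls linearly by $D_{gk}$ over an interval of length $2^dS_g$. It then falls with slope $-D_{gk}/(64^{H_g}S_g)$ until it reaches zero, where it stays. Thus its slope in a window of step $w$ is $-1/w$, and the slope is halved after each window. Also,
\begin{equation}
\label{eq:lambda}
\lambda_{gk}(o)=r,\quad 0\le o<\Omega_g,\quad \lambda_{gk}(z)=0\ \text{ for } z\ge\Omega_g.
\end{equation}

\subsection{Routes and targets}

There is one route for each tuple $(k,\tau,b,a,\sigma)$, where $k$ is a scale, $\sigma=(\sigma_0,\dots,\sigma_{H-1})\in\{0,1\}^H$, and
\[
0\le\tau<L,\qquad 0\le b<W,\qquad 0\le a<8^{H-k}
\]
are integers. We call $\tau$ the {\em time} of the route. The route visits one target at each of the heights $h_{0k},h_{0k}-1,\dots,0$.

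The targets at heights $r\le h_{Jk}$ are {\em private}: no other route visits them. The one at height zero is the {\em exit} of the route. At a height in tier $g$, represented as in \eqref{eq:digits}, the route visits the target named
\begin{equation}
\label{eq:name}
j=\bigl(g,\ \lfloor b/W_g\rfloor,\ p,\ aD_{gk}+q,\ \beta,\ x,\ y\bigr),
\end{equation}
where
\begin{align}
\beta&=(\sigma_0,\dots,\sigma_{s-1},\,e,\,\sigma_s\oplus q,\,\sigma_{s+1},\dots,\sigma_{H-1}),\nonumber\\
y&=W_g+(b\bmod W_g)+512\,o,\label{eq:y}\\
x&=\tau+o-ky.\nonumber
\end{align}
Here $\oplus$ is addition modulo two, and the bits of $\beta$ are numbered $0,\dots,H$, so that $\beta_s=e$. Equal names denote the same target. Note that $W_g\le y<3W_g$. For each scale $k'$, define the {\em clock}
\[
f_{k'}(j)\equiv x+k'y.
\]

A target $j$ in tier $g$ has one {\em slot} for each scale $k$ and each stage $s<H_g$. The height of this slot is given by \eqref{eq:digits}, with $d=6s+3\beta_s+p$ and with $q$ equal to the fourth coordinate of $j$ modulo $D_{gk}$. If $o$ is the offset of that height, the time of the slot is $f_k(j)-o$. Every visit to $j$ takes place at the scale, height and time of one of its slots. We order the slots by increasing $k$, and then by decreasing $s$.

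\begin{lemma}
\label{lem:slots}
Let $j$ be a target in tier $g$.
\begin{itemize}
\item[(a)] At most one route visits $j$ in a given slot. There is such a route iff the time of the slot is in $[0,L)$ and its offset satisfies $0\le y-W_g-512\,o<W_g$.
\item[(b)] The times of the slots are strictly increasing.
\item[(c)] If a slot of height $r$ precedes a slot of height $r'$ and scale $k'$, then $r\le r'-D_{gk'}$.
\end{itemize}
\end{lemma}

\begin{IEEEproof}
The slot determines $k$, $\tau$, $s$, $q$ and $o$. The fourth coordinate of $j$ lies in $[0,D_{gH})$, so it determines an $a$ in the allowed range. The vector $\beta$ determines $\sigma$. Finally, \eqref{eq:y} and the second coordinate determine $b$. This gives (a).

Within a scale, the windows of successive slots decrease by at least three. Hence the offsets decrease, and the heights increase by more than $2D_{gk}$. Between scales, (b) follows from $f_{k+1}(j)-f_k(j)=y>\Omega_g$. For (c), \eqref{eq:bands} gives $r\le H_gD_{gk'}$ and $r'>2H_gD_{gk'}$.
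\end{IEEEproof}

\subsection{Sources and capacities}

A {\em move} of height $r\ge1$ is the step of a route from its target at height $r$ (the {\em tail}) to its target at height $r-1$ (the {\em head}). It inherits the scale and time of the route, and the window, stage and step of the height $r$, where these are defined. If both ends lie in the same tier, the offset increases by $w$. Such a move, of scale $k$, increases $y$ by $512w$, and so
\begin{equation}
\label{eq:shift}
f_{k'}(\text{head})-f_{k'}(\text{tail})=w\,\bigl(1+512(k'-k)\bigr).
\end{equation}
It therefore increases the clocks with $k'\ge k$, and decreases those with $k'<k$.

A move is {\em regular} if its tail is in a tier $g$ and $q\le D_{gk}-2$. Its two ends are then visited in the same window. A regular move of stage $s$ preserves $p$, and flips the bit $\beta_{s+1}$ and no other bit.

Suppose that a regular move enters $j$ in some slot. If a route visits $j$ in the next slot of $j$, and leaves $j$ by a regular move, we call the latter move the {\em successor} of the former. By Lemma~\ref{lem:slots}, the moves split into disjoint {\em chains} of successors, along which times strictly increase. A move that is not regular forms a chain by itself. Along a chain, the pairs $(k,s)$ are consecutive in the slot order, so a chain has at most $H^2$ moves. Within one scale, the windows along a chain decrease by at least three at each move.

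The instance is now defined as follows.
\begin{itemize}
\item Each chain is a source. Its admissible targets are its {\em start}, which is the tail of its first move, and the heads of all its moves.
\item Each route has a further source, its {\em request}. Its only admissible target is the first target of the route.
\item Each exit has capacity one. The capacity of any other target is the number of chains that start there.
\item We put $c_{ij}=1$ if $j$ is an exit, and $c_{ij}=0$ otherwise.
\end{itemize}
The earliest move out of a target is not a successor, so all capacities are positive. They are at most $H^2$, by Lemma~\ref{lem:slots}(a).

To fix the order of arrival, list the private targets by increasing height, and then the tiers $J-1,\dots,0$, each by decreasing $y$. In this list, the head of each move precedes its tail. The chains arrive first, in the order of their starts. The requests then arrive in order of time, with equal times in any order.

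The {\em intended plans} are these. Each chain is placed at its start when it arrives. When a request arrives, every move of its route is carried out by the chain that contains it, and the request takes the place vacated at the first target. Since times strictly increase along chains, the moves of a route belong to distinct chains, and each of these is then at the tail of its move. The load changes only at the exit, where it rises from zero to one. Hence the intended plans are allowable, and the instance is feasible. Once all the chains have arrived, all targets other than exits are full.

\begin{lemma}
\label{lem:count}
Let $N$ be the number of moves. Each scale has $N/H$ moves, $m\le11N/H^2$, and $\log m=\Theta(H)$.
\end{lemma}

\begin{IEEEproof}
Scale $k$ has $LW8^{H-k}2^H$ routes, each with $h_{0k}=8H^48^k$ moves. The product does not depend on $k$. At most $4^{-g}N$ moves have their tail in tier $g$, and $4^{-J}N=N/H^2$ moves have a private tail. There are at most $N/h_{01}\le N/H^2$ requests.

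The number of chains is the number of moves without a successor. A move with its tail in tier $g$ can lack a successor for four reasons. We bound the fraction of such moves to which each applies.

(i) It is not regular. The fraction is at most $\max_k1/D_{gk}\le1/H^2$.

(ii) It is regular and enters a last slot, so that $k=H$ and $s=0$. The fraction is at most $1/(HH_g)=2^g/H^2$.

(iii) No route visits the next slot of its head. The time of that slot exceeds $\tau$ by less than $y+\Omega_g\le4W$. Its value of $y-W_g-512\,o$ differs from $b\bmod W_g$ by less than $512\,\Omega_g=W_g/H^2$. By Lemma~\ref{lem:slots}(a), either $\tau$ is among its last $4W$ values, or $b\bmod W_g$ is among its first or last $W_g/H^2$ values. The fraction is at most $3/H^2$.

(iv) The move that leaves the next slot is not regular. Distinct moves give distinct irregular moves, with tails in tier $g$. The fraction is at most $1/H^2$, as in (i).

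Consequently,
\[
m\le\frac N{H^2}\Bigl(2+\sum_{g\ge0}\frac{5+2^g}{4^g}\Bigr)\le\frac{11N}{H^2}.
\]
Finally, $S_{g+1}/S_g=2^{13}H^464^{H_g}$ and $\sum_gH_g\le2H$. Hence $\log S_J=O(H+J^2)=O(H)$, and so $\log N=O(H)$. On the other hand, there are at least $2^H$ requests.
\end{IEEEproof}

\section{Optimality of the intended plans}
\label{sec:proof}

To prove the theorems, we construct a dual potential. Consider the intended plan just before the arrival of a request of time $\tau$. Moves already carried out have time at most $\tau$, and the others have time at least $\tau$.

For a target $j$ in tier $g$, let
\begin{equation}
\label{eq:psi}
\psi(j)\equiv\max_{1\le k\le H}\lambda_{gk}\bigl(f_k(j)-\tau\bigr).
\end{equation}
A slot of $j$, of height $r$ and scale $k$, is {\em imminent} if
\begin{equation}
\label{eq:imm}
r-D_{gk}<\psi(j)\le r.
\end{equation}
By Lemma~\ref{lem:slots}(c), $j$ has at most one imminent slot. Define
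\[
\phi(j)\equiv\begin{cases}\psi(j)&\text{if $j$ has an imminent slot,}\\ \psi(j)+1/4&\text{otherwise.}\end{cases}
\]
For a private target, let both $\phi$ and $\psi$ equal its height.

\begin{lemma}
\label{lem:psi}
Let $j$ be in tier $g$, and let it have a slot of scale $k$, height $r$, offset $o$ and time $\tau'$.
\begin{itemize}
\item[(a)] If $\tau'\ge\tau$, then $\psi(j)\le r$, and the maximum in \eqref{eq:psi} is attained at a scale at most $k$. If, in addition, the slot is imminent, then $\psi(j)=\lambda_{gk}(o+\tau'-\tau)$.
\item[(b)] If $\tau'\le\tau$, then $\psi(j)\ge r$, and the maximum is attained at a scale at least $k$.
\item[(c)] If $\tau'-\tau\ge S_{g+1}$, then $\psi(j)=0$. If $\tau-\tau'\ge S_{g+1}$, then $\psi(j)=h_{gH}$.
\end{itemize}
\end{lemma}

\begin{IEEEproof}
We have
\[
f_{k'}(j)-\tau=(\tau'-\tau)+o+(k'-k)y.
\]
By \eqref{eq:bands}, the terms of \eqref{eq:psi} with $k'<k$ are at most $H_gD_{gk}<r-D_{gk}$. If $\tau'\ge\tau$, the terms with $k'>k$ vanish, since $y>\Omega_g$. Parts (a) and (b) now follow from \eqref{eq:lambda}. Part (c) follows from
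$|o+(k'-k)y|\le\Omega_g+3(H-1)W_g\le S_{g+1}-\Omega_g$.
\end{IEEEproof}

The next lemma shows that there are no shortcuts.

\begin{lemma}
\label{lem:key}
Suppose that a chain is currently at $j$, and that $j'\ne j$ is admissible for it. Then
\begin{equation}
\label{eq:lip}
\phi(j)-\phi(j')\le1.
\end{equation}
Equality is possible only if the next move of the chain goes from $j$ to $j'$ and, unless $j$ is private, leaves $j$ in an imminent slot.
\end{lemma}

\begin{IEEEproof}
Whenever $\psi(j')\ge\psi(j)$, the left side of \eqref{eq:lip} is at most $1/4$, and there is nothing more to prove. If both targets are private, the chain is a single move between consecutive heights, and the claim is clear. Four cases remain. Note that a move which leaves a tier is not regular, and so is a chain by itself.
\smallskip

{\em Case 1: $j'$ is an earlier position in the same tier.}
Let $k$ be the scale of the move by which the chain entered $j$. By Lemma~\ref{lem:psi}(b), the maximum defining $\psi(j)$ is attained at some $k^*\ge k$. The moves from $j'$ to $j$ have scales at most $k$, so each increases $f_{k^*}$, by \eqref{eq:shift}. Since $\lambda_{gk^*}$ is non-increasing, $\psi(j')\ge\psi(j)$.
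\smallskip

{\em Case 2: $j'$ is an earlier position in tier $g$, and $j$ is outside that tier.}
The move had some scale $k$, height $r=h_{g+1,k}+1$ and time $\tau'\le\tau$. Thus $\psi(j')\ge r$. If $j$ is private, then $\psi(j)=r-1$. Suppose that $j$ is in tier $g+1$. If $\tau-\tau'\ge S_{g+1}$, then $\psi(j')=h_{gH}\ge\psi(j)$, by Lemma~\ref{lem:psi}(c). Otherwise, for all $k'>k$,
\[
f_{k'}(j)-\tau\ge W_{g+1}-S_{g+1}\ge\Omega_{g+1},
\]
so that $\psi(j)\le h_{g+1,k}<r$. In each event, $\psi(j')\ge\psi(j)$.
\smallskip

In the other two cases, $j$ is in a tier $g$ and $j'$ is a later position. Let the next move of the chain have scale $k$, height $r$, stage $s$, step $w$, offset $o$ and time $\tau+\delta$, where $\delta\ge0$. Write $D=D_{gk}$ and $\lambda=\lambda_{gk}$. Call this move imminent if the slot in which it leaves $j$ is imminent. By Lemma~\ref{lem:psi}(a),
\begin{equation}
\label{eq:dich}
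\begin{array}{ll}
\phi(j)=\psi(j)=\lambda(o+\delta)>r-D&\text{if it is imminent,}\\[2pt]
\psi(j)\le r-D&\text{if it is not.}
\end{array}
\end{equation}

{\em Case 3: $j'$ is a later position outside tier $g$.}
Here $r=h_{g+1,k}+1$. If $j'$ is private, then $\phi(j')=r-1$, and the claim follows from \eqref{eq:dich} and $\psi(j)\le r$. Suppose that $j'$ is in tier $g+1$. If $\delta\ge S_{g+1}$, then $\psi(j)=0\le\psi(j')$. Otherwise, since $j'$ is entered at offset zero,
\[
\phi(j')\ge\lambda_{g+1,k}(\delta)=r-1-\frac{\delta D}{2S_{g+1}}\ge r-1-\frac D2 .
\]
If the move is not imminent, then $\phi(j)-\phi(j')\le5/4-D/2<1$. If it is imminent, then $\lambda$ is positive on $[o,o+\delta]$. It therefore falls there at a rate of at least $D/(64^{H_g}S_g)\ge D/(2S_{g+1})$. Hence $\phi(j)\le r-\delta D/(2S_{g+1})\le\phi(j')+1$.
\smallskip

{\em Case 4: $j'$ is a later position in tier $g$.}
All the moves from $j$ to $j'$ have scales at least $k$. If the maximum defining $\psi(j)$ is attained at some $k^*<k$, then each of them decreases $f_{k^*}$, and $\psi(j')\ge\psi(j)$. By Lemma~\ref{lem:psi}(a), we may thus assume that $\psi(j)=\lambda(o+\delta)$.

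Put $\Delta=f_k(j')-f_k(j)$, so that $\psi(j')\ge\lambda(o+\delta+\Delta)$. Along the chain, the steps of the moves of scale $k$ shrink by a factor of at least eight each time. Moves of larger scale decrease $f_k$. Hence
\begin{equation}
\label{eq:lead}
\Delta\le w(1+8^{-1}+8^{-2}+\cdots)=8w/7.
\end{equation}

Suppose first that the next move is not imminent. Then $\lambda(o+\delta)\le r-D$, so $o+\delta$ lies at or beyond the end of the window of $r$. From there on, $\lambda$ falls at a rate of at most $1/(2w)$. Thus
\[
\phi(j)-\phi(j')\le4/7+1/4<1 .
\]

Now suppose that the next move is imminent, so that $\phi(j)=\psi(j)$. To the right of $o$, the function $\lambda$ falls at a rate of at most $1/w$. There are three possibilities.

(i) The target $j'$ is the head of the next move. Then $\Delta=w$, which gives \eqref{eq:lip}.

(ii) Some move from $j$ to $j'$ has scale greater than $k$. The first such move has scale $k+1$ and stage $H_g-1$. Its window is at least $6H_g-6$, while the window of $r$ is at most $6H_g-1$. Its step is therefore at least $2^{-5}w/8=w/256$. By \eqref{eq:shift}, it decreases $f_k$ by at least $511w/256>8w/7$. Hence $\Delta<0$, and $\psi(j')\ge\psi(j)$.

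(iii) There are at least two moves from $j$ to $j'$, all of scale $k$. They are regular and have stages $s,s-1,\dots$, so they flip the bits $s+1,s,\dots$ in turn. Thus $j$ and $j'$ have the same $p$, but they differ in $\beta_s$. We may assume that $\psi(j')<\psi(j)$. By \eqref{eq:lead},
\begin{equation}
\label{eq:near}
r-D-8/7<\psi(j)-8/7\le\psi(j')<r .
\end{equation}
We claim that $j'$ has no imminent slot. Consider a slot of $j'$ with scale $k'$ and height $r'$.

If $k'<k$, then $r'\le H_gD$. Since $r\ge2H_gD+1$ and $H_g\ge2$, \eqref{eq:near} gives $\psi(j')>r'$.

If $k'>k$, then $r'-D_{gk'}>8(2H_g-1)D\ge8H_gD\ge r>\psi(j')$.

If $k'=k$, then \eqref{eq:imm} and \eqref{eq:near} would give $|r'-r|<D+8/7<2D$. However, the windows of $r$ and $r'$ are both congruent to $p$ modulo three. They are distinct, since equal windows would have the same stage $s$ and the same bit $\beta_s$. Hence $|r'-r|>2D$.

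This proves the claim. It follows that $\phi(j')=\psi(j')+1/4$, and so $\phi(j)-\phi(j')\le8/7-1/4<1$.
\end{IEEEproof}

\begin{lemma}
\label{lem:unique}
Let source $l$ be the request of a route of scale $k$, and let $\tilde T$ be the intended plan before its arrival. Then $R(T|\tilde T)\ge h_{0k}$ for all $T\in\mathcal V(l)$, with equality iff $T$ is the next intended plan.
\end{lemma}

\begin{IEEEproof}
Let $j_r$ be the target of the route at height $r$, and write $h=h_{0k}$. If $j_r$ is not private, then Lemma~\ref{lem:psi}(a),(b) give $\psi(j_r)=r$, so the slot in which the route visits $j_r$ is its unique imminent slot. Hence $\phi(j_r)=r$ for all $r$.

For $i<l$, let $j(i)$ be the position of source $i$ in $\tilde T$. Then $R(T|\tilde T)=\sum_{i<l}\sum_{j'\ne j(i)}t_{ij'}$. Let $\nu_j=\sum_{i<l}(\tilde t_{ij}-t_{ij})$ be the net outflow of old mass from $j$. Every target other than an exit is full in $\tilde T$, so $\nu_j\ge0$ for these targets. Moreover, $\nu_{j_h}\ge1$, because the request must be placed at $j_h$. The potential $\phi$ is non-negative and vanishes at exits. Earlier requests cannot move. Therefore, by Lemma~\ref{lem:key},
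\begin{align*}
R(T|\tilde T)&\ge\sum_{i<l}\sum_{j'}t_{ij'}\bigl(\phi(j(i))-\phi(j')\bigr)\\
&=\sum_j\phi(j)\nu_j\ \ge\ h .
\end{align*}

The intended plan attains this bound. Conversely, suppose that $T$ attains it. Then mass is moved only where equality holds in \eqref{eq:lip}. By Lemmas~\ref{lem:key} and~\ref{lem:slots}(a), for $r\ge1$, the only such transfer out of $j_r$ is the route's own move, made by the chain containing it. Since $\nu_{j_h}\ge1$, the first move is made in full. Since $\nu_{j_{h-1}}\ge0$, so is the second, and so on down to the exit. These moves account for reallocated mass $h$, so nothing else is moved.
\end{IEEEproof}

\subsection{Proof of Theorem \ref{th:one}}

We show by induction that Algorithm 1 produces the intended plans.

When a chain arrives, its start has spare capacity. Its other admissible targets precede its start in our list, so each of them is either full or an exit. Placing the chain at its start gives the value zero in \eqref{eq:obj}. Any other plan either reallocates mass or uses an exit, and so has a positive value.

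The targets other than exits have total capacity equal to the number of chains. So, after $u$ requests, every allowable plan has transport cost at least $u$. The intended plan has cost exactly $u$, and it is the unique minimizer of $R$, by Lemma~\ref{lem:unique}. It is thus the unique minimizer of \eqref{eq:obj}, for every $\gamma_0>0$.

Each intended plan is a $0/1$ matrix which minimizes $R$, and (a) follows. The total reallocation is $N$, so (b) follows from Lemma~\ref{lem:count}. For (c), note that $h_{01}\le h\le h_{0H}$, and take the least $k$ with $h_{0k}\ge h$. Then $h_{0k}<8h$, and the number of routes of scale $k$ is $N/(Hh_{0k})\ge mH/(88h)$. \hfill$\blacksquare$

\subsection{Proof of Theorem \ref{th:two}}

Take the instance of Theorem~\ref{th:one}, and denote its number of sources by $m_H$. Replace each target $j$ by $\tilde v_j$ copies of capacity one, each admissible for the same sources as $j$. The number of copies is the number of chains plus the number of routes, which is $m_H$.

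The first sources to arrive are the chains consisting of the last move of a route. Each has two admissible targets of capacity one, neither of which is admissible for any earlier source. The tie-breaking rule chooses one of the two. We name the chosen one as the target at height one, and the other as the exit. The rule is deterministic and sees no future arrivals, so this naming can be fixed in advance.

Each subsequent chain finds free targets only among the copies of its start, and so it is placed at one of them.

Now consider a request. Merging the copies turns any new plan into a plan for the original instance, and does not increase $R$. Conversely, the intended route can be carried out on the copies with exactly $h_{0k}$ reallocations, each source taking the copy vacated by the next. By Lemma~\ref{lem:unique}, every choice open to Algorithm 2 therefore merges to the intended plan. By induction, the total reallocation is at least $m_HH^2/11$.

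Finally, let $m\ge m_2$, and take the largest power of two, $H$, with $m_H\le m$. Then $m<m_{2H}$, so $\log m=O(H)$. Present $\lfloor m/m_H\rfloor$ disjoint versions of the instance in succession, naming the exits of each as above. Give each remaining source a target of its own. The versions contain at least $m/2$ sources, so the total reallocation is at least $mH^2/22\ge\kappa m\log^2m$, for an absolute constant $\kappa>0$. \hfill$\blacksquare$

\section{Example: reallocation in the sharing economy}
\label{sec:example}

Consider the charging scenario of \cite{corless}, with two changes: the vehicles plug in one after another, and the capacities of the providers are firm. Each vehicle needs one unit of energy, and $\mathcal Z$ records which providers refuse which vehicles. The operator admits each vehicle by changing as few existing contracts as possible.

In the instance of Theorem~\ref{th:one}, the chains are flexible vehicles, each accepted by $O(\log^2m)$ providers. The requests are vehicles which arrive later and are accepted by one provider only. Every decision of the operator causes the least possible disruption at that moment. Nevertheless, a vehicle changes provider $\Omega(\log^2m)$ times on average. An operator who knew the arrivals in advance could follow the final plan throughout, and would change no contract at all.

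This is a worst-case statement, and our instances are far larger than any real fleet. It says nothing against the rule for random arrival orders, where the better bound of \cite{cdkl} applies. It does show that the guarantee of \cite{bhr} cannot be improved in order without an assumption on the pattern or on the arrivals.

\section{Conclusions}

We have shown that the SAP algorithm, with any deterministic tie-breaking, has worst-case total reallocation $\Theta(m\log^2m)$. This settles the conjecture of \cite{cdkl} in the negative. The same lower bound holds for OT with prior zeroes and divisible mass, under $\ell_1$ regularization towards the previous plan. Our proof does not cover strictly convex regularizers, which spread each change over many paths. A natural next question is whether the KL regularizer of \cite{corless} reallocates asymptotically less mass in the worst case.

\end{document}
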